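# On the Differentiability of the Projection over Weighted k-Norm Balls in L²

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Ding, Sun, and Toh expressed the directional derivative of the projector over the vector k-norm ball as the projector over a critical cone, and they determined its points of Fréchet differentiability. We extend these theorems to weighted k-norms on $L^2$ of a finite measure space, for any nonnegative, nonincreasing, square integrable weight $w\neq0$. The critical cone formula acquires an explicit curvature term, and the derivative may fail to exist. On a nonatomic space, the uncorrected formula holds everywhere if and only if $w$ is locally constant almost everywhere. The projector is directionally differentiable everywhere if and only if $w'\neq0$ almost everywhere outside the intervals on which $w$ is constant. We give the corresponding criteria for every finite measure space. Whenever the projector is everywhere directionally differentiable, we also determine its points of Gâteaux differentiability. Fréchet differentiability is characterized when the space is finite dimensional or the measure is not purely atomic. The differentiability criteria carry over to every equivalent inner product.

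## 1. Introduction

Let $(\Omega,\mu)$ be a measure space with $0<M:=\mu(\Omega)<\infty$, and let $H:=L^2(\mu)$. The Moreau–Yosida regularization of a closed proper convex function $N$ on $H$ is
$$\min_{y\in H}\Big\{N(y)+\tfrac12\|y-x\|^2\Big\},\qquad x\in H.$$
Its minimizer $P(x)$ is characterized by $x-P(x)\in\partial N(P(x))$. The proximal mapping $P$ is Lipschitz continuous with modulus 1.

Throughout, $w:(0,M)\to[0,\infty)$ is nonincreasing, square integrable, and not identically zero. We study the proximal mapping $P$ of the *weighted k-norm*, or Lorentz norm [12],
$$N(z):=\int_0^M w(s)\,|z|^\downarrow(s)\,ds,$$
and the metric projector $\Pi$ over the ball $B:=\{z\in H: N(z)\le r\}$, where $r>0$.

The counting measure on $\{1,\dots,n\}$ and $w=1_{(0,k)}$ give the vector k-norm. On a probability space, $N(z)$ is a multiple of a spectral risk measure [1] of $|z|$, the conditional value-at-risk being the simplest example.

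For the vector k-norm, Wu, Ding, Sun, and Toh [19, Theorems 4.1 and 4.2] made explicit the formula
$$\Pi'(x;h)=\Pi_D(h),\qquad D:=T_B(\bar x)\cap(x-\bar x)^\perp,\quad \bar x:=\Pi(x),\tag{1}$$
and they characterized the Fréchet differentiability of $\Pi$. They left weighted k-norms and weighted inner products for further study. Later work has produced faster algorithms for the k-norm and the top-k-sum [15, 16], and algorithms and generalized Jacobians for general weights [4, 5, 11]. All of these results concern polyhedral sets in $\mathbb R^n$.

In a Hilbert space, (1) holds for polyhedric sets [9, 13]. For general convex sets the directional derivative need not exist [10, 18]. Second derivatives of quantile-based risk measures have been computed under smoothness assumptions on densities, and they involve conditional variances [8]. To our knowledge, it was not known for which weights $B$ is polyhedric, or for which weights $\Pi$ is directionally differentiable. We prove the following.

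- If $x\notin B$ and the law of $|x|$ has no singular continuous part, then for every weight
$$\Pi'(x;h)=\Pi_D(h)-\beta Rh .$$
Here $R$ subtracts a conditional expectation on an explicit set, and $\beta$ is an explicit function with values in $[0,1]$. Theorem 4.1 needs a weaker hypothesis.
- For every $\mu$, we determine exactly the weights for which (1) holds everywhere, and exactly those for which $\Pi$ is everywhere directionally differentiable (Theorem 4.2). The latter property fails for some strictly decreasing $C^\infty$ weights.
- We characterize Gâteaux differentiability at the points covered by Theorem 4.1 in all directions. We characterize Fréchet differentiability unless $\mu$ is purely atomic with infinitely many atoms (Theorem 4.3).
- We transfer the differentiability results to weighted inner products (Theorem 4.4).

Section 2 collects facts about $N$. Sections 3 and 4 treat $P$ and $\Pi$, respectively. Section 5 lists what remains open.

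**Notation.** We write $z^\downarrow$ for the nonincreasing rearrangement of $z$ on $(0,M)$. The *law* of $z$ is the image of $\mu$ under $z$, and "meas" is Lebesgue measure. Relations between functions or sets hold up to null sets. We set $\operatorname{sgn}(0)=1$. The projector over a closed convex set $S$ is $\Pi_S$, and $T_B$ is the tangent cone of $B$. Directional derivatives are one-sided limits in the norm of $H$. Finally,
$$W(s):=\int_0^s w,\qquad J:=\{\mu(S): S\text{ measurable}\},$$
$$E:=\{s\in(0,M): w\text{ is constant on no neighborhood of }s\},\qquad E_0:=\{s\in E: w'(s)=0\}.$$

## 2. Preliminaries

The norm $N$ is continuous on $H$, and $N(z)=\int_0^\infty W(\mu\{|z|>a\})\,da$. Therefore
$$K:=\partial N(0)=\Big\{v\in H:\ \int_S|v|\le W(\mu(S))\ \text{ for all }S\Big\}.$$
Moreover, $v\in\partial N(z)$ if and only if $v\in K$ and $\langle v,z\rangle=N(z)$. We also have
$$v\in K\iff\int_\Omega(|v|-c)_+\le\int_0^M(w-c)_+\quad\text{for all }c\ge0.\tag{2}$$
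For "⇒", take $S=\{|v|>c\}$. For "⇐", take $c=w(s-)$, which gives $\int_0^s|v|^\downarrow\le W(s)$ for all $s$. In particular, membership in $K$ depends only on the law.

Given $g\in K$, put $\Delta(S):=W(\mu(S))-\int_S|g|\ge0$. We call $S$ *tight* if $\Delta(S)=0$. Monotone limits of tight sets are tight.

**Lemma 2.1.** *Let $g\in K$.*

(i) *$g\in\partial N(z)$ if and only if $gz\ge0$ and $\{|z|>a\}$ is tight for every $a\ge0$.*

(ii) *If $S$ is tight and $s=\mu(S)$, then $|g|\ge w(s-)$ on $S$ and $|g|\le w(s+)$ off $S$.*

*Proof.* Part (i) follows from the identity
$$N(z)-\langle g,z\rangle=\int_0^\infty\Delta(\{|z|>a\})\,da+\int_\Omega(|gz|-gz).\tag{3}$$
For (ii), every $T\subseteq S$ satisfies $\int_T|g|\ge W(s)-W(s-\mu(T))\ge\mu(T)\,w(s-)$. Every $T$ disjoint from $S$ satisfies $\int_T|g|\le W(s+\mu(T))-W(s)\le\mu(T)\,w(s+)$. □

Let $y\in H$ and $m(a):=\mu\{|y|>a\}$. A *block* of $y$ is a set $A_\theta:=\{|y|=\theta\}$ of positive measure. We associate with it
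$$U_\theta:=\{|y|>\theta\},\qquad I_\theta:=\big(m(\theta),\,m(\theta)+\mu(A_\theta)\big).$$
There are at most countably many blocks. Let $\Omega_c$ be the complement of their union, and define the *rank* $\rho:=m(|y|)$ on $\Omega_c$. If $a<b$ are not levels of blocks, then $\mu\{a\le|y|\le b\}=m(a)-m(b)$. Hence
$$\mu\{\omega\in\Omega_c:\rho(\omega)\in S\}\le\operatorname{meas}(S)\quad\text{for every Borel set }S.\tag{4}$$

Part (ii) of the next lemma is a version of a known property of Wasserstein projections in the convex order [2, 3].

**Lemma 2.2.** (i) *Every $g\in\partial N(y)$ equals $\operatorname{sgn}(y)\,w(\rho)$ on $\Omega_c$.*

(ii) *For each $x\in H$ there are odd nondecreasing functions $\varphi,\chi$ on $\mathbb R$ with $\varphi+\chi=\mathrm{id}$ such that $P(\tilde x)=\varphi(\tilde x)$ for every $\tilde x$ with the same law as $x$. Both functions are 1-Lipschitz.*

*Proof.* Apply Lemma 2.1(ii) to the sets $\{|y|>a\}$ with $a\geq0$ rational. Outside one null set,
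$$|y(\omega)|>a\ \Rightarrow\ |g(\omega)|\ge w(m(a)-),\qquad |y(\omega)|\le a\ \Rightarrow\ |g(\omega)|\le w(m(a)+).\tag{5}$$
For $\omega\in\Omega_c$ we have $m(a)\to\rho(\omega)$ as $a\to|y(\omega)|$. By (4), $w$ is continuous at $\rho(\omega)$ for almost every such $\omega$. This proves (i).

For (ii), let $y=P(x)$ and $g=x-y$. Since $gy\ge0$, we have $|x|=|y|+|g|$. By (5), the increments of $|y|$ and $|g|$ between two points never have opposite signs. Thus both are nondecreasing functions of $|x|$. Assign these functions the value 0 at 0. Extend them by continuity, by linear interpolation and extrapolation, and by oddness. This gives $\varphi$ and $\chi$.

If $\tilde x$ has the law of $x$, then $(\varphi(\tilde x),\chi(\tilde x))$ has the law of $(y,g)$. By (2), $\chi(\tilde x)\in\partial N(\varphi(\tilde x))$. □

**Lemma 2.3.** *If $z\in H$ and $v\in K$, then $\|P(z+v)-z\|^2\le N(z)-\langle v,z\rangle$.*

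*Proof.* Let $p=P(z+v)$. Then
$$N(z)\ge N(p)+\langle z+v-p,z-p\rangle\ge\langle v,z\rangle+\|z-p\|^2,$$
because $N(p)\ge\langle v,p\rangle$. □

We use four classical results.

**Proposition 2.1.**

(i) [20] *If $x\in B$, then $\Pi'(x;h)=\Pi_{T_B(x)}(h)$ for all $h$.*

(ii) [9, 13] *Call $B$ polyhedric if $\mathbb R_+(B-y)\cap g^\perp$ is dense in $T_B(y)\cap g^\perp$ for every $y\in B$ and every normal $g$ to $B$ at $y$. In that case (1) holds for all $x$ and $h$.*

(iii) [17] *If $w$ is differentiable at every point of a set $S$, then $w(S)$ is Lebesgue null if and only if $w'=0$ almost everywhere on $S$.*

(iv) [14] *A monotone set $\mathcal G\subseteq H\times H$ is maximal monotone if and only if $\{d+e:(d,e)\in\mathcal G\}=H$.*

## 3. The proximal mapping of the weighted k-norm function

Fix $x\in H$, and let $y:=P(x)$ and $g:=x-y$. Blocks and ranks refer to $y$, and tightness refers to $g$. Define
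$$Z:=\{\omega\in\Omega_c:\rho(\omega)\in E\}.$$
Let $f$ be the density of the absolutely continuous part of the law of $|x|$. Let $\mathcal N$ be a Lebesgue null Borel set carrying its singular part. Split $Z$ into
$$Z_s:=Z\cap\{|x|\in\mathcal N\},\qquad Z_a:=Z\setminus Z_s.$$
These sets are determined by $|x|$. Atoms of the law of $|x|$ lie in blocks, so $Z_s$ is null if this law has no singular continuous part.

With $\sigma:=\operatorname{sgn}(x)$, define
$$Rh:=1_Z\big(h-\sigma\,\mathbb E[\sigma h\mid |x|]\big),\qquad \beta:=1_{Z_a}\,f(|x|)\,|w'(\rho)|.\tag{6}$$
The operator $R$ is an orthogonal projector. Multiplication by $\sigma$ is an isometry that preserves $N$, so we assume $x\ge0$ in the lemmas and proofs of this section. Then $y\ge0$ and $g\ge0$.

### 3.1. The critical cone

Let
$$C:=\{d: N'(y;d)=\langle g,d\rangle\}=\{d:\langle v-g,d\rangle\le0\ \text{ for all }v\in\partial N(y)\}.$$
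Its polar $C^\circ$ is the closure of $\mathbb R_+(\partial N(y)-g)$. By Lemma 2.2(i), every element of $C^\circ$ vanishes on $\Omega_c$. Thus $C$ contains the subspace $L^2(\Omega_c)$.

Define also the convex cones
$$L:=\{z:N(z)=\langle g,z\rangle\},\qquad F:=\{d: y+td\in L\text{ for all small }t>0\}.$$
We have $L\subseteq F\subseteq C$ and $\pm y\in F$.

**Lemma 3.1.** *A function $d\in H$ belongs to $C$ if and only if the following conditions hold.*

(a) *For each block with $\theta>0$, the set $U_\theta\cup(A_\theta\cap\{d>a\})$ is tight for every $a\in\mathbb R$.*

(b) *If $A_0$ is a block, then $gd\ge0$ on $A_0$, and $U_0\cup(A_0\cap\{|d|>a\})$ is tight for every $a\ge0$.*

*Moreover, every $d\in C$ with $Rd=0$ lies in the closure $\overline F$.*

*Proof.* Let $d\in C$. For $z=y+td$, both terms on the right of (3) are $o(t)$. In the first term, write the level as $\theta+ta$. As $t\downarrow0$, the indicator of $\{|y+td|>\theta+ta\}$ converges pointwise to the indicator of the set in (a), or in (b) when $\theta=0$. By Fatou's lemma this set is tight for almost every $a$, and then for every $a$ by monotone limits. The second term in (3) is at least $t\int_{A_0}(|gd|-gd)$, so $gd\ge0$ on $A_0$.

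Conversely, let $d$ satisfy (a), (b), and $Rd=0$. We show that its restrictions to $Z$, to $\Omega_c\setminus Z$, and to each block lie in the closed convex cone $\overline F$.

*Case 1: the set $Z$.* Let $\psi$ be Lipschitz with $\psi(0)=0$. For small $t$, the function $y+t\psi(y)$ is nonnegative and has the same upper level sets as $y$. Hence $\psi(y)\in F$ by Lemma 2.1(i). By density, $\overline F$ contains the subspace $V$ of all square integrable functions of $y$ that vanish on $\{y=0\}$. On $Z$, the function $d$ is a function of $x=y+w(m(y))$. Thus $d1_Z\in V$.

*Case 2: the set $\Omega_c\setminus Z$.* This set is covered by countably many sets $T=\{a<y\le b\}$ such that $0<a<b$ and $w$ equals a constant $c$ on $(m(b),m(a))$. By Lemma 2.1(ii), $g=c$ on $T$. So $\{y>b\}\cup S$ is tight for every $S\subseteq T$, and its indicator lies in $L$. Subtracting $1_{\{y>b\}}\in V$ gives $1_S\in\overline F$. Also $-1_S=1_{T\setminus S}-1_T\in\overline F$. Hence $L^2(T)\subseteq\overline F$, and consequently $L^2(\Omega_c\setminus Z)\subseteq\overline F$.

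*Case 3: a block with $\theta>0$.* By (a), and since $1_{U_\theta}\in V$, the indicator of $A_\theta\cap\{d>a\}$ lies in $\overline F$. So do $\pm1_{A_\theta}$. The function $d1_{A_\theta}$ is a limit of nonnegative combinations of these functions.

*Case 4: the block $A_0$.* Let $S=A_0\cap\{|d|>a\}$ with $a\geq0$. By (b), $1_{U_0}+\operatorname{sgn}(d)1_S\in L$, so $\operatorname{sgn}(d)1_S\in\overline F$. Again $d1_{A_0}$ is a limit of nonnegative combinations.

Summing the restrictions gives $d\in\overline F\subseteq C$. If $d$ satisfies only (a) and (b), apply this conclusion to $d-Rd$ and add $Rd\in L^2(\Omega_c)\subseteq C$. □

### 3.2. The directional derivative of P

On $Z_a$, a perturbation with conditional mean zero can be realized to first order by rearranging $x$. This is a one-dimensional form of a known fact about the tangent structure of Wasserstein space at absolutely continuous measures (cf. [7]). We prove what we need directly.

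**Lemma 3.2.** *We have $\beta=\chi'(x)\in[0,1]$ on $Z_a$. If $Rh=h$ and $h=0$ on $Z_s$, then $P'(x;h)=(1-\beta)h$.*

*Proof.* Let $n(a):=\mu\{x>a\}$. On $\Omega_c$ we have $\rho=n(x)$ and $\chi(x)=w(n(x))$. The law of $x$ on $Z_a$ is absolutely continuous. Together with (4), this shows that for almost every $\omega\in Z_a$ the point $a=x(\omega)$ has the following properties:

- $\chi'(a)$ and $w'(n(a))$ exist, and $n'(a)=-f(a)$;
- $a$ is a nonisolated point of $\{\chi=w\circ n\}$.

The chain rule gives the first assertion.

Let $u=\sum_jb_j1_{S_j}$, where the finitely many sets $S_j$ partition $Z_a$. The functions $Ru$ are dense among the admissible $h$. Since $P$ is Lipschitz, it suffices to treat $h=Ru$. Put
$$\Phi_j(a):=\mu(S_j\cap\{x\le a\}),\qquad \Phi^t(a):=\sum_j\Phi_j(a-tb_j).$$
Then $\Phi^t$ is the distribution function of $x+tu$ on $Z_a$, and it is continuous. Let $G^t$ be its quantile function. Define
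$$x_t:=G^0\big(\Phi^t(x+tu)\big)\ \text{ on }Z_a,\qquad x_t:=x\ \text{ elsewhere}.$$
Since $\Phi^t(x+tu)$ is uniformly distributed on $(0,\mu(Z_a))$, the function $x_t$ has the same law as $x$. On $Z_a$ we have $x+tu=G^t(\Phi^t(x+tu))$, and $|G^t-G^0|\le t\|u\|_\infty$. Hence $|x_t-x|\le2t\|u\|_\infty$.

For almost every $\omega\in Z_a$, all $\Phi_j$ are differentiable at $a=x(\omega)$, with
$$\sum_j\Phi_j'(a)=f(a)>0,\qquad h(\omega)=u(\omega)-\sum_jb_j\Phi_j'(a)/f(a).$$
Therefore
$$\Phi^t(a+tu(\omega))=\Phi^0(a)+tf(a)h(\omega)+o(t).$$
At $\Phi^0(a)$, the function $G^0$ has value $a$ and derivative $1/f(a)$. So $(x_t-x)/t\to h$ almost everywhere.

By dominated convergence, $x_t=x+th+o(t)$ in $H$. By Lemma 2.2(ii) and dominated convergence again, $P(x_t)=\varphi(x_t)=y+t(1-\beta)h+o(t)$ in $H$. The Lipschitz continuity of $P$ completes the proof. □

**Theorem 3.1.** *Let $x,h\in H$, and suppose that $Rh=0$ on $Z_s$. Then $P'(x;h)$ exists and*
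$$P'(x;h)=\Pi_C(h)-\beta Rh.$$

*Proof.* Put
$$d:=\Pi_C(h)-Rh,\qquad e:=\Pi_{C^\circ}(h),\qquad a:=(1-\beta)Rh,\qquad b:=\beta Rh.$$
By the Moreau decomposition, $h=Rh+d+e$. Since $e$ vanishes on $Z$, we have $Re=0$, $Rd=0$, and $\langle d,e\rangle=0$. Since $\beta$ is a function of $x$, both $a$ and $b$ lie in the range of $R$. Hence
$$\langle a+d,b+e\rangle=\langle a,b\rangle.\tag{7}$$
Also $d\in C$, so $d\in\overline F$ by Lemma 3.1.

Fix $\tilde d\in F$, $\tilde e\in\mathbb R_+(\partial N(y)-g)$, and $\varepsilon\in(0,1)$. Note that $\langle\tilde e,y\rangle=0$. Define $a_t$ and $b_t:=Rh-a_t$ by
$$y_t:=P\Big(x+\frac{tRh}{1-\varepsilon}\Big)=y+\frac{ta_t}{1-\varepsilon},\qquad g_t:=g+\frac{tb_t}{1-\varepsilon}\in\partial N(y_t).$$
Lemma 3.2 gives $a_t\to a$ and $b_t\to b$. Set
$$z_t:=(1-\varepsilon)y_t+\varepsilon(y+t\tilde d/\varepsilon)=y+t(a_t+\tilde d),$$
$$v_t:=(1-\varepsilon)g_t+\varepsilon(g+t\tilde e/\varepsilon)=g+t(b_t+\tilde e).$$
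For small $t$ we have $v_t\in K$ and $y+t\tilde d/\varepsilon\in L$. By convexity,
$$N(z_t)\le(1-\varepsilon)\langle g_t,y_t\rangle+\langle g,\varepsilon y+t\tilde d\rangle .$$
When we subtract $\langle v_t,z_t\rangle$, the terms of order $1$ and $t$ cancel, and we obtain
$$\frac{N(z_t)-\langle v_t,z_t\rangle}{t^2}\le\frac{\langle a_t,b_t\rangle}{1-\varepsilon}-\langle a_t+\tilde d,b_t+\tilde e\rangle .$$

Now $z_t+v_t=x+t\tilde h$ with $\tilde h:=Rh+\tilde d+\tilde e$. Apply Lemma 2.3, let $t\downarrow0$, and then let $\varepsilon\downarrow0$. This gives
$$\limsup_{t\downarrow0}\Big\|\frac{P(x+t\tilde h)-y}{t}-(a+\tilde d)\Big\|^2\le\langle a,b\rangle-\langle a+\tilde d,b+\tilde e\rangle.$$
Let $(\tilde d,\tilde e)\to(d,e)$. Then $\tilde h\to h$, and the right side tends to zero by (7). The difference quotients are 1-Lipschitz in the direction, so $P'(x;h)=a+d$. □

## 4. Projection over the weighted k-norm ball

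Let $x\notin B$ and $\bar x=\Pi(x)$. Then $N(\bar x)=r$ and $x-\bar x\in\lambda\,\partial N(\bar x)$, where
$$\lambda:=\langle x-\bar x,\bar x\rangle/r>0.$$
Thus $\bar x$ is the proximal point of $x$ for the weight $\lambda w$. We use the objects of section 3 for this weight. In particular,
$$y=\bar x,\qquad g=x-\bar x,\qquad \beta=\lambda\,1_{Z_a}f(|x|)\,|w'(\rho)|.$$
Replacing $(w,r)$ by $(\lambda w,\lambda r)$ does not change $B$, $E$, or $E_0$. In the proofs we may therefore take $\lambda=1$, as well as $x\ge0$.

### 4.1. The directional derivative of Π

Since $T_B(y)=\{d:N'(y;d)\le0\}$ and $N'(y;d)\ge\langle g,d\rangle$, the critical cone in (1) is $D=C\cap g^\perp$. It is thus described by Lemma 3.1.

**Lemma 4.1.** *Let $y=P(x)$, $g=x-y$, and $N(y)=r$. Suppose that $t_n\downarrow0$ and $(P(x+t_nh)-y)/t_n\to d$, where $\langle g,d\rangle=0$. Then for every $\eta\in\mathbb R$,*
$$\big(\Pi(x+t_n(h+\eta g))-y\big)/t_n\to d.$$

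*Proof.* Let $y_n=P(x+t_nh)$ and $g_n=x+t_nh-y_n$. The subgradient inequalities give
$$\langle g,y_n-y\rangle\le N(y_n)-r\le\langle g_n,y_n-y\rangle,$$
so $N(y_n)=r+o(t_n)$. Hence $\hat y_n:=ry_n/N(y_n)=y_n+o(t_n)$. For large $n$, the vector $(1+\eta t_n)g_n$ is normal to $B$ at $\hat y_n$. Thus $\hat y_n$ is the projection of
$$\hat y_n+(1+\eta t_n)g_n=x+t_n(h+\eta g)+o(t_n).\qquad\square$$

Points of $B$ are covered by Proposition 2.1(i). For the remaining points we have the following.

**Theorem 4.1.** *Let $x\notin B$ and $h\in H$, and suppose that $Rh=0$ on $Z_s$. Then $\Pi'(x;h)$ exists and*
$$\Pi'(x;h)=\Pi_D(h)-\beta Rh.\tag{8}$$
*In particular, (8) holds for all $h$ if $Z_s$ is null, for example if the law of $|x|$ has no singular continuous part.*

*Proof.* We have $\pm y\in C$ and $\langle g,y\rangle>0$, so $\Pi_C(\pm g)\ne0$. The function $\eta\mapsto\langle g,\Pi_C(h-\eta g)\rangle$ is continuous. Divided by $|\eta|$, it tends to $\pm\|\Pi_C(\pm g)\|^2$ as $\eta\to\mp\infty$. It therefore has a zero $\eta$, and for this $\eta$ we have $\Pi_C(h-\eta g)=\Pi_D(h)$.

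Since $Rg=0$, Theorem 3.1 gives $P'(x;h-\eta g)=\Pi_D(h)-\beta Rh$. This vector is orthogonal to $g$, so Lemma 4.1 applies. □

*Remark 4.1.* Let $\Omega=(0,1)\times\{\pm1\}$ carry the uniform probability. Take $w(s)=1-s$, $r=1/3$, and $x(s,\xi)=2(1-s)$. Then $\bar x=x/2$, $\lambda=1$, and $\beta=1/2$. For $h(s,\xi)=\xi$, formula (1) would give $h$, whereas the derivative is $h/2$.

### 4.2. The admissible weights

**Theorem 4.2.** *If $\mu$ is purely atomic, then $B$ is polyhedric and (1) holds for all $x$ and $h$. Otherwise, the following statements hold.*

(i) *Formula (1) holds for all $x$ and $h$ if and only if $\operatorname{meas}(E\cap J)=0$. This is also equivalent to the polyhedricity of $B$.*

(ii) *$\Pi$ is directionally differentiable at every point of $H$ if and only if $\operatorname{meas}(E_0\cap J)=0$. In that case $Z_s$ is null for every $x\notin B$, so the derivative there is (8).*

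For nonatomic $\mu$ we have $J=[0,M]$, and the conditions involve only $w$.

*Proof.* "⇐" If $\mu$ is purely atomic, then $\Omega_c$ is null. If $\operatorname{meas}(E\cap J)=0$, then $Z$ is null by (4), since $\rho$ takes values in $J$. In both cases $R=0$ for every $x\notin B$, and Lemma 3.1 gives $\overline F=C$.

Let $d\in D$, and choose $d_n\in F$ with $d_n\to d$. The vectors $d_n-\langle g,d_n\rangle y/\langle g,y\rangle$ also tend to $d$. They lie in $F\cap g^\perp$, which is contained in $\mathbb R_+(B-y)$. So $B$ is polyhedric, and (1) follows from Proposition 2.1(ii).

Next suppose that $\operatorname{meas}(E_0\cap J)=0$. On $Z_s$ we have $w(\rho)=\chi(x)\in\chi(\mathcal N)$. The set $\chi(\mathcal N)$ is Lebesgue null because $\chi$ is Lipschitz. By Proposition 2.1(iii) and (4), $w'(\rho)=0$ almost everywhere on $Z_s$. Thus $\rho\in E_0\cap J$ on $Z_s$, and $Z_s$ is null by (4). Theorem 4.1 and Proposition 2.1(i) now give directional differentiability everywhere.

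"⇒" Let $\Omega^0$ be the nonatomic part of $\Omega$, with mass $m_0>0$. The set $J$ is the union of the intervals $[\alpha,\alpha+m_0]$, where $\alpha$ runs through the masses of unions of atoms. Countably many of their interiors cover $J$ up to a countable set. So if $E\cap J$, or $E_0\cap J$, has positive measure, the same holds for its intersection with some $I=(\alpha,\alpha+m_0)$.

Write $\Omega=\Omega^+\cup\Omega^0\cup\Omega^-$, where $\Omega^+$ is a union of atoms of mass $\alpha$. Choose $(u,\xi):\Omega^0\to I\times\{\pm1\}$ whose law is the product of Lebesgue measure and a fair coin. Let $g:=w(u)$ on $\Omega^0$. On $\Omega^+$ and $\Omega^-$, let $g$ be the mean of $w$ over $(0,\alpha)$ and over $(\alpha+m_0,M)$, respectively. By (2) and Jensen's inequality, $g\in K$.

Let $\mathcal Y$ be the closed subset of $H$ consisting of the functions
$$y=3\ \text{ on }\Omega^+,\qquad y=Y(u)\ \text{ on }\Omega^0,\qquad y=0\ \text{ on }\Omega^-,$$
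where $Y:I\to[1,2]$ is nonincreasing. By Lemma 2.1(i), $g\in\partial N(y)$ for every $y\in\mathcal Y$. Hence $P(y+g)=y$, and $y$ is also the projection of $y+g$ over the ball of radius $N(y)$. By scaling, a counterexample for one radius gives one for every radius.

*Case 1: $\operatorname{meas}(E_0\cap I)>0$.* Choose a compact set $\Gamma\subseteq E_0\cap I$ of positive measure. Put
$$h:=\xi\,1_{\{u\in\Gamma\}}\neq0,\qquad q_t(y):=\frac{P(y+g+th)-y}{t},$$
where $h=0$ off $\Omega^0$. The sets
$$O_n:=\{y\in\mathcal Y:\|q_t(y)\|<1/n\text{ for some }t\in(0,1/n)\},$$
$$O_n':=\{y\in\mathcal Y:\|q_t(y)-h\|<1/n\text{ for some }t\in(0,1/n)\}$$
are open in $\mathcal Y$. We show that they are dense.

First, $h$ is orthogonal to the indicator of every tight set $S$. Indeed, by Lemma 2.1(ii), $S$ lies between $\{g>c\}$ and $\{g\ge c\}$ for some $c$. The interior of the interval $w^{-1}(c)$ misses $E$, so $h=0$ on $\{g=c\}$. Also $\int_{\{g>c\}}h=0$, because $\xi$ is independent of $u$.

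Now let $Y$ take finitely many values. Then $Z$ is null, and Lemma 3.1(a) shows that $h\perp C$. By Theorem 3.1, $q_t(y)\to0$. Such $y$ are dense in $\mathcal Y$, so $O_n$ is dense.

For $O_n'$, start from a nonincreasing $Y_0\ge1$ with $\sup Y_0<2$, and let $\varepsilon>0$ be small. The set $w(\Gamma)$ is compact, and it is null by Proposition 2.1(iii). So there is $\delta>0$ such that the number $\ell$ of intervals $[j\delta,(j+1)\delta)$ meeting $w(\Gamma)$ satisfies $\ell\delta\le\varepsilon^2$. Their preimages in $I$ under $w$ are disjoint intervals $T_1,\dots,T_\ell$ covering $\Gamma$. Denote their endpoints by $p_j\le p_j'$. Put $t:=\delta/\varepsilon\le\varepsilon$ and
$$Y(s):=Y_0(s)+t\sum_{j=1}^{\ell}\big(1_{\{s<p_j\}}+1_{\{s<p_j'\}}\big).$$
Then $0\le Y-Y_0\le2\varepsilon$, so the corresponding $y$ lies in $\mathcal Y$.

Let $z:=y+th\ge0$. Because of the inserted jumps, passing from $y$ to $z$ changes the order of values only inside the individual sets $\{u\in T_j\}$. Therefore $z^\downarrow-y^\downarrow$ vanishes off $\bigcup_jT_j$ and has integral zero on each $T_j$. It is bounded by $t$ in absolute value. The oscillation of $w$ on $T_j$ is at most $\delta$, and $\langle g,z\rangle=N(y)$. Hence
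$$N(z)-\langle g,z\rangle=\sum_j\int_{T_j}w\,(z^\downarrow-y^\downarrow)\le M\delta t=M\varepsilon t^2.$$
Lemma 2.3 gives $\|q_t(y)-h\|^2\le M\varepsilon$. Since $\varepsilon$ is arbitrarily small, $O_n'$ is dense.

By Baire's theorem, some $y\in\mathcal Y$ lies in all the sets $O_n$ and $O_n'$. For this $y$, the quotients $q_t(y)$ tend to $0$ along one sequence $t\downarrow0$ and to $h$ along another. Both limits are orthogonal to $g$. By Lemma 4.1, $\Pi'(y+g;h)$ does not exist for $r=N(y)$. In particular, (1) fails.

*Case 2: $\operatorname{meas}(E_0\cap J)=0$ and $\operatorname{meas}(E\cap I)>0$.* Take $Y$ strictly decreasing, $x=y+g$, and $r=N(y)$. Then $\rho=u$ and $Z=Z_a=\{u\in E\}$. This set has positive measure, and $\beta>0$ on it. For $h=\xi1_{\Omega^0}$ we have $Rh=\xi1_Z$, so (8) differs from (1).

In both cases $B$ is not polyhedric, by Proposition 2.1(ii). □

*Remark 4.2.* On a nonatomic probability space all three possibilities occur.

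- Step weights, including that of the conditional value-at-risk, give polyhedric balls. So does the decreasing Cantor staircase.
- The weights $1-s$, $e^{-s}$, and $s^{-\gamma}$ with $0<\gamma<1/2$ give balls that are not polyhedric. Their projectors are everywhere directionally differentiable.
- Let $\psi\ge0$ be a $C^\infty$ function on $[0,1]$ that vanishes exactly on a Cantor set of positive measure. Then $w(s)=\int_s^1\psi$ is smooth and strictly decreasing, but $\Pi$ is not everywhere directionally differentiable.

### 4.3. The Gâteaux and Fréchet differentiability of Π

For $x\notin B$, define
$$\Lambda(s):=\lambda W(s)-\int_0^s\big(|x|^\downarrow-|\bar x|^\downarrow\big),\qquad 0\le s\le M.$$
The integrand is $|g|^\downarrow$ by Lemma 2.2(ii), so $\Lambda\ge0$. We call $x$ *nondegenerate* if the following two conditions hold.

- For each block with $\theta>0$, either $w$ is constant on $I_\theta$ or $\Lambda>0$ on $I_\theta$.
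- If $A_0$ is a block, then either $w=0$ on $I_0$ or $\Lambda>0$ on $I_0\cup\{M\}$.

**Theorem 4.3.** *The projector $\Pi$ is Fréchet differentiable at $x$ if $N(x)<r$. It is not Gâteaux differentiable at $x$ if $N(x)=r$. For $N(x)>r$, the following statements hold.*

(i) *If $\Pi$ is Gâteaux differentiable at $x$, then $x$ is nondegenerate. The converse holds if $Z_s$ is null.*

(ii) *If $H$ is finite dimensional, then $\Pi$ is Fréchet differentiable at $x$ if and only if $x$ is nondegenerate.*

(iii) *If $\mu$ is not purely atomic, then $\Pi$ is not Fréchet differentiable at $x$.*

*Proof.* If $N(x)<r$, then $\Pi$ is the identity near $x$. If $N(x)=r$, then $T_B(x)$ contains $-x$ but not $x$, so the derivative in Proposition 2.1(i) is not linear.

(i) We have $D=\operatorname{ran}R\oplus(D\cap\ker R)$, and (8) always holds on $\ker R$. So Gâteaux differentiability forces $D$ to be a subspace. If $Z_s$ is null, this is also sufficient, by (8). Since $C=D\oplus\mathbb Ry$, it remains to show that $C$ is a subspace exactly when $x$ is nondegenerate.

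By Lemma 3.1, we may examine each block separately. Write $I_\theta=(p,q)$, and call $S\subseteq A_\theta$ *admissible* if $U_\theta\cup S$ is tight. An admissible $S$ satisfies $\Lambda(p+\mu(S))=0$.

Conversely, suppose that $\Lambda(s)=0$ for some $s\in(p,q)$. Let $c=x^\downarrow(s)$, $s_1=\mu\{x>c\}$, and $s_2=\mu\{x\ge c\}$. Both level sets lie between $U_\theta$ and $U_\theta\cup A_\theta$. Each is tight if $\Lambda$ vanishes at its measure. On $[s_1,s_2]$, the function $\Lambda$ is concave and nonnegative. Hence either $s\in\{s_1,s_2\}$, or $\Lambda\equiv0$ on $[s_1,s_2]$ and $w$ is constant on $(s_1,s_2)$.

*Case 1: $\theta>0$.* If $w$ is constant on $(p,q)$, then $g$ equals this constant on $A_\theta$ by Lemma 2.1(ii). Every subset is then admissible, and the block imposes no restriction on $d$.

Otherwise, the preceding paragraphs show that $\Lambda$ has a zero in $(p,q)$ exactly when some admissible $S$ has $0<\mu(S)<q-p$. If there is no such $S$, the block requires only that $d$ be constant on it. If there is one, then $1_S\in C$. However, $-1_S\in C$ would make $A_\theta\setminus S$ admissible, and so
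$$W(p+\mu(S))+W(q-\mu(S))=W(p)+W(q).$$
This would force the concave function $W$ to be affine on $[p,q]$. Thus $C$ is not a subspace.

*Case 2: $\theta=0$.* If $w=0$ on $(p,M)$, then $g=0$ on $A_0$, and the block imposes no restriction. Otherwise, $\Lambda$ has a zero in $(p,M]$ exactly when there is an admissible $S$ of positive measure; for a zero at $M$, take $S=A_0$. If there is no such $S$, the block requires only that $d=0$ on it. If there is one, then $\int_Sg>0$, so $1_S\in C$ and $-1_S\notin C$.

(ii) Here $Z$ is null. For Lipschitz mappings in finite dimensions, Gâteaux and Fréchet differentiability coincide.

(iii) Choose sets $S_n$ on which $x$ is uniformly bounded, with $0<\mu_n:=\mu(S_n)\to0$. For $c\ge0$, let $x^{n,c}$ equal $c$ on $S_n$ and $x$ elsewhere. By Lemma 2.2(ii), $x^{n,c}-\Pi(x^{n,c})$ has a constant value $\chi_n(c)\ge0$ on $S_n$, and $\chi_n(0)=0$.

Suppose that $\Pi$ is Fréchet differentiable at $x$. Average its first order expansion over $S_n$. We obtain numbers $a_n$ and $b_n$ such that
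$$\chi_n(c_n)=a_n+b_nc_n+o(1+c_n)\quad\text{whenever }c_n\ge0\text{ and }c_n\sqrt{\mu_n}\to0.\tag{9}$$
Along any such sequence, the multipliers $\lambda_n$ of $x^{n,c_n}$ tend to $\lambda>0$.

Taking $c_n=0$ gives $a_n\to0$. Next, $\varepsilon_n:=W(\mu_n)/\sqrt{\mu_n}\to0$ because $w\in L^2$. Take $c_n=\sqrt{\varepsilon_n/\mu_n}$, which tends to infinity. Then
$$\chi_n(c_n)\le\lambda_nW(\mu_n)/\mu_n=o(c_n),$$
so $b_n\to0$. By (9), $\chi_n(c)\to0$ for every fixed $c$.

Now choose $s_0$ with $w(s_0)>0$, and $c>0$ with $\mu\{x>c/2\}<s_0$. For large $n$ we have $\chi_n(c)<c/2$, so $S_n$ lies in the set $\{\Pi(x^{n,c})>c/2\}$. This set is tight for the data at $x^{n,c}$. It is contained in $S_n\cup\{x>c/2\}$, so its measure is less than $s_0$ for large $n$. Lemma 2.1(ii) then gives $\chi_n(c)\ge\lambda_nw(s_0)$, a contradiction. □

For the vector k-norm, $R=0$, and only the block containing the k-th largest entry can violate nondegeneracy. Theorems 4.1 and 4.3, together with Proposition 2.1(i), then reduce to [19, Theorems 4.1 and 4.2].

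### 4.4. Weighted inner products

Let $Q$ be a bounded, self-adjoint, coercive operator on $H$. Let $\Pi^Q$ be the projector over $B$ for the inner product $\langle\cdot,Q\cdot\rangle$. The mapping
$$\Theta(x):=\Pi^Q(x)+Q\big(x-\Pi^Q(x)\big)$$
is Lipschitz, and $\Pi^Q=\Pi\circ\Theta$. It has the Lipschitz inverse $x'\mapsto\Pi(x')+Q^{-1}(x'-\Pi(x'))$. The argument below is the usual one for graphical derivatives (cf. [6]).

**Theorem 4.4.** *$\Pi^Q$ is directionally, Gâteaux, or Fréchet differentiable at $x$ if and only if $\Pi$ has the same property at $x':=\Theta(x)$. Suppose that $x\notin B$ and that the set $Z_s$ of $x'$ is null. Then, with $D$, $R$, and $\beta$ taken at $x'$,*
$$(\Pi^Q)'(x;h)=\operatorname*{argmin}_{d\in D}\Big\{\langle d-h,Q(d-h)\rangle+\int_\Omega\frac{\beta}{1-\beta}\,(Rd)^2\,d\mu\Big\},$$
*with the conventions $1/0=\infty$ and $\infty\cdot0=0$.*

*Proof.* Let $y=\Pi^Q(x)$ and $g=Q(x-y)$. Let $\mathcal G$ consist of all limits of $(y_t-y,\,g_t-g)/t$ as $t\downarrow0$, where $g_t$ is normal to $B$ at $y_t\in B$. This set is monotone. By Lipschitz continuity,
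$$(\Pi^Q)'(x;h)=d\iff(d,Q(h-d))\in\mathcal G,\qquad \Pi'(x';h)=d\iff(d,h-d)\in\mathcal G.$$
Apply Proposition 2.1(iv) in each of the two inner products. Each projector is directionally differentiable at the given point exactly when $\mathcal G$ is maximal monotone. Its derivative is then linear exactly when $\mathcal G$ is a subspace.

In the linear case, the derivatives of $\Theta$ and $\Theta^{-1}$ are mutually inverse. If one projector is Fréchet differentiable, so is one of these two Lipschitz mappings. Hence so is the other, and so is the other projector.

Finally, let $q(d):=\frac12\int\frac{\beta}{1-\beta}(Rd)^2$ for $d\in D$, and $q(d):=+\infty$ otherwise. Since $D=\operatorname{ran}R\oplus(D\cap\ker R)$, the right side of (8) is the proximal mapping of $q$. So $\mathcal G$ is the graph of $\partial q$. The condition $Q(h-d)\in\partial q(d)$ is the stated formula. □

## 5. Conclusions

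On a nonatomic finite measure space, the behavior of the projector over a weighted k-norm ball is governed by three parts of the weight. Intervals on which $w$ is constant preserve the critical cone formula. The set where $w'\ne0$ produces the curvature term in (8). The remaining set destroys directional differentiability at some point as soon as it has positive measure. Three questions are left open.

(i) When $\mu$ is not purely atomic and $\operatorname{meas}(E_0\cap J)>0$, Theorem 4.1 gives only a sufficient condition for the derivative to exist at a given point.

(ii) We have not characterized Fréchet differentiability at exterior points when $\mu$ is purely atomic with infinitely many atoms.

(iii) Infinite measures, weights outside $L^2$, and weighted Ky Fan norms of operators are not covered.

## References

[1] C. Acerbi, Spectral measures of risk: A coherent representation of subjective risk aversion, J. Banking Finance, 26 (2002).

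[2] A. Alfonsi, J. Corbetta, and B. Jourdain, Sampling of probability measures in the convex order by Wasserstein projection, Ann. Inst. H. Poincaré Probab. Statist., 56 (2020).

[3] J. Backhoff-Veraguas, M. Beiglböck, and G. Pammer, Weak monotone rearrangement on the line, Electron. Commun. Probab., 25 (2020).

[4] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès, SLOPE—Adaptive variable selection via convex optimization, Ann. Appl. Stat., 9 (2015).

[5] D. Davis, An O(n log(n)) algorithm for projecting onto the ordered weighted ℓ₁ norm ball, arXiv:1505.00870.

[6] C. N. Do, Generalized second-order derivatives of convex functions in reflexive Banach spaces, Trans. Amer. Math. Soc., 334 (1992).

[7] N. Gigli, On the inverse implication of Brenier–McCann theorems and the structure of (P₂(M), W₂), Methods Appl. Anal., 18 (2011).

[8] C. Gouriéroux, J.-P. Laurent, and O. Scaillet, Sensitivity analysis of values at risk, J. Empirical Finance, 7 (2000).

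[9] A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, J. Math. Soc. Japan, 29 (1977).

[10] J. B. Kruskal, Two convex counterexamples: A discontinuous envelope function and a nondifferentiable nearest-point mapping, Proc. Amer. Math. Soc., 23 (1969).

[11] Q. Li and X. Li, Fast projection onto the ordered weighted ℓ₁ norm ball, arXiv:2002.05004.

[12] G. G. Lorentz, On the theory of spaces Λ, Pacific J. Math., 1 (1951).

[13] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, J. Funct. Anal., 22 (1976).

[14] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J., 29 (1962).

[15] J. Pan and M. Yan, Fast projection onto the top-k-sum constraint, arXiv:2512.10255.

[16] J. Roth and Y. Cui, On O(n) algorithms for projection onto the top-k-sum sublevel set, arXiv:2310.07224.

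[17] J. Serrin and D. E. Varberg, A general chain rule for derivatives and the change of variables formula for the Lebesgue integral, Amer. Math. Monthly, 76 (1969).

[18] A. Shapiro, Directionally nondifferentiable metric projection, J. Optim. Theory Appl., 81 (1994).

[19] B. Wu, C. Ding, D. Sun, and K.-C. Toh, On the Moreau–Yosida regularization of the vector k-norm related functions, SIAM J. Optim., 24 (2014).

[20] E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in Contributions to Nonlinear Functional Analysis, Academic Press, 1971.
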